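# Sharp Constants and a Computational Gap for Tuning the Lasso in Sup-Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Validation selects the tuning parameter of the Lasso without knowledge of the noise, and its sup-norm error is at most three times the bound available to an oracle. We determine how much of this factor is necessary. The best factor for a tuning rule is $1+2/\sqrt3$, and unless $\mathrm{NP}=\mathrm{RP}$, the best factor for a polynomial-time tuning rule is $(4+\sqrt{13})/3$. For estimators that may leave the Lasso path, the two constants are $1$ and $5/3$. The polynomial-time schemes are simple and use a single Lasso path. Three remains optimal among rules that never exceed the oracle parameter, so any improvement must allow oversmoothing. The lower bounds rest on designs on which the Lasso evaluates a prescribed piecewise linear function.

## 1. Introduction

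Error bounds for the Lasso (Tibshirani, 1996) require a tuning parameter that dominates the correlations between the noise and the predictors. These correlations are unobserved. Their size can be estimated or normalized away when the observations are independent and the noise has enough moments (Belloni et al., 2011). In particular, the bootstrap method of Lederer and Vogt (2021) then nearly reproduces the oracle bound. Such results do not cover arbitrary dependent noise.

Chichignoud, Lederer, and Wainwright (2016) gave a scheme that does. Their Adaptive Validation, $\mathrm{AV}_\infty$, compares estimates along the Lasso path in the manner of Lepski (1990). If the sup-norm error is at most $C\lambda$ whenever $\lambda$ dominates the noise, the selected estimate has error at most $3C\lambda^*_\delta$, where $\lambda^*_\delta$ is the oracle parameter. The scheme has been extended to logistic regression (Li and Lederer, 2019) and graphical models (Laszkiewicz et al., 2021). If the output need not be a Lasso solution, intersecting intervals as in Goldenshluger and Nemirovski (1997) lowers three to two. Recent work studies the sample sizes that sup-norm bounds require (Chen et al., 2026) and the complexity of minimizing a validation error along the path (Sharma, 2026). We know of no work that asks whether the factor three is necessary.

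In this paper, we answer that question. The optimal factors are as follows, where the optimality of the right column assumes $\mathrm{NP}\ne\mathrm{RP}$.

| Output | Unlimited computation | Polynomial time |
|---|---|---|
| A tuning parameter | $1+2/\sqrt3\approx2.155$ | $(4+\sqrt{13})/3\approx2.535$ |
| Any vector | $1$ | $5/3$ |

Thus an unknown noise level is free in principle, while staying on the path and running in polynomial time each have an exact price. The difference between the rows parallels the factors three and two for proper and improper density estimation (Bousquet et al., 2019). A computational gap for prediction with worst-case designs was found by Zhang et al. (2014). Here, the gap comes from calibration alone, because the oracle's estimator is itself easy to compute.

Section 2 defines the four schemes and states their guarantees (Theorem 6). Section 3 states the matching lower bounds (Theorems 8 and 9) and the construction behind them (Proposition 12). Section 4 discusses extensions. The proofs are in the appendices.

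*Notation:* We write $a_+=\max\{a,0\}$, $\operatorname{med}(a,b,c)$ for the median of three numbers, and $\mathbf 1$ for the vector of ones. Scalar operations act on vectors coordinatewise, and $\partial$ denotes the subdifferential.

## 2. Background and Methodology

We first make precise what the factor of a scheme is, and then construct the schemes.

### 2.1 Framework

Consider the model $Y=X\beta^*+\varepsilon$ with a fixed design $X\in\mathbb R^{n\times p}$ and noise of arbitrary distribution. For $\lambda>0$, let
$$
\widehat\beta_\lambda\in\arg\min_{\beta\in\mathbb R^p}\Big\{\frac{\|Y-X\beta\|_2^2}{n}+\lambda\|\beta\|_1\Big\}.\tag{Lasso}
$$
The *level* of a vector $e\in\mathbb R^n$ is $\nu(e)=4\|X^\top e\|_\infty/n$. Let $\mathcal B(X,C)$ be the set of vectors $\beta$ with the following property: for all $\lambda>0$ and all $e$ with $\nu(e)\le\lambda$, every Lasso solution $b$ for the response $X\beta+e$ and the parameter $\lambda$ satisfies $\|b-\beta\|_\infty\le C\lambda$.

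**Assumption $\ell_\infty(C)$.** *The vector $\beta^*$ belongs to $\mathcal B(X,C)$.*

This is the assumption of Chichignoud et al. (2016), read as a statement about every noise vector of level at most $\lambda$. The usual design conditions deliver it in this form. For example, if $S$ is the support of $\beta^*$, the error $\Delta$ satisfies $\|\Delta_{S^c}\|_1\le3\|\Delta_S\|_1$ and $\|X^\top X\Delta/n\|_\infty\le3\lambda/4$. The assumption therefore holds with $C=3/(4\gamma)$ if $\|X^\top X\Delta/n\|_\infty\ge\gamma\|\Delta\|_\infty$ on that cone.

Given a finite grid $\Lambda\subset(0,\infty)$, the oracle parameter $\lambda^*_\delta$ is the smallest $\lambda\in\Lambda$ with $\mathbb P(\nu(\varepsilon)\le\lambda)\ge1-\delta$, which we assume to exist. An *estimator* maps $(X,Y,C,\Lambda)$ to a vector $\widetilde\beta$. A *tuning rule* maps the same input to a number $\hat\lambda>0$, and its estimate is $\widetilde\beta=\widehat\beta_{\hat\lambda}$. All our results hold regardless of how ties among Lasso solutions are broken.

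**Definition 1 (Factor).** A pair $(\beta,\lambda)\in\mathcal B(X,C)\times\Lambda$ is *admissible* if $\nu(Y-X\beta)\le\lambda$. A procedure has *factor* $\rho$ if, for every input,
$$
\|\widetilde\beta-\beta\|_\infty\le\rho\,C\lambda\qquad\text{for all admissible pairs }(\beta,\lambda).
$$

Under Assumption $\ell_\infty(C)$, such a procedure satisfies
$$
\|\widetilde\beta-\beta^*\|_\infty\le\rho\,C\lambda^*_\delta\quad\text{with probability at least }1-\delta\tag{1}
$$
for every noise distribution and every $\delta$. Conversely, Definition 1 follows if (1) always holds for symmetric bounded noise and one fixed $\delta<1/2$: multiply the residual of an admissible pair by a random sign. The proof of Chichignoud et al. (2016) shows that $\mathrm{AV}_\infty$ has factor three.

### 2.2 Calibration Schemes

The analysis of $\mathrm{AV}_\infty$ applies the assumption only to the observed response. Applying it to other responses gives two further inequalities.

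**Lemma 2 (Oversmoothing).** *If $\beta\in\mathcal B(X,C)$ and $\nu(Y-X\beta)\le\mu\le\lambda$, then*
$$
\|\widehat\beta_\lambda-\beta\|_\infty\le C\,\frac{\mu+2\lambda}{3}.
$$

**Lemma 3 (Distance between admissible vectors).** *Any two admissible pairs $(\beta,\lambda)$ and $(\beta',\lambda')$ satisfy $\|\beta-\beta'\|_\infty\le C(\lambda+\lambda')$.*

Lemma 2 says that above the noise level, the error bound grows at only two thirds of the assumed rate. Our first two schemes exploit this slack.

**Definition 4 (Path-based schemes).**

(a) The *envelope estimator* has coordinates $\widetilde\beta_j=\operatorname{med}(0,\beta_j^-,\beta_j^+)$, where, with $\mu$ and $\lambda$ ranging over $\Lambda$,
$$
\beta_j^-=\max_{\mu}\min_{\lambda\ge\mu}\Big\{\widehat\beta_{\lambda,j}+\frac{2C}3(\lambda-2\mu)\Big\},\qquad
\beta_j^+=\min_{\mu}\max_{\lambda\ge\mu}\Big\{\widehat\beta_{\lambda,j}-\frac{2C}3(\lambda-2\mu)\Big\}.
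$$

(b) Fix $u\ge1$. A grid point $\mu$ *passes* if
$$
\|\widehat\beta_{u\mu}-\widehat\beta_\lambda\|_\infty\le\frac{2C}{3}\big((1+u)\mu+\lambda\big)\qquad\text{for all }\lambda\in\Lambda\text{ with }\lambda>u\mu .\tag{2}
$$
*Inflated validation* selects $\hat\lambda$ by Algorithm 1.

> **Algorithm 1 (Inflated validation).**
> 1. Set $\hat\mu\leftarrow\max\Lambda$.
> 2. While the next smaller grid point exists and passes, replace $\hat\mu$ by that point.
> 3. Return $\hat\lambda=u\hat\mu$.

Given the path on the grid, the envelope estimator costs $O(p|\Lambda|)$ operations. Inflated validation needs at most $2|\Lambda|$ points of the same path and can stop early. Convex quadratic programs are solvable exactly in polynomial time (Kozlov et al., 1979), so both schemes run in polynomial time for rational inputs and rational $u$.

The other two schemes search over the admissible pairs.

**Definition 5 (Exhaustive schemes).**

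(a) The *exhaustive estimator* has coordinates $\widetilde\beta_j=\sup\{\beta_j-C\lambda:(\beta,\lambda)\text{ admissible}\}$.

(b) The *exhaustive rule* selects $\hat\lambda=(1+\sqrt3)\hat\mu$, where $\hat\mu$ is the smallest grid point that occurs in an admissible pair.

If no pair is admissible, the outputs are arbitrary. The formula in (a) is modeled on the Lipschitz extension of McShane (1934).

**Theorem 6 (Guarantees).**

1. *The exhaustive estimator has factor $1$.*
2. *The exhaustive rule has factor $1+2/\sqrt3$.*
3. *The envelope estimator has factor $5/3$.*
4. *Inflated validation has factor $\max\big\{\frac{1+2u}{3},\,\frac73+\frac2{3u}\big\}$, which equals $(4+\sqrt{13})/3$ at $u=(3+\sqrt{13})/2$.*

**Remark 7 (Use of the bounds).** Like $\mathrm{AV}_\infty$, the schemes need only an upper bound on the design constant, since $\mathcal B(X,C)$ grows with $C$. Rational values of $u$ give factors arbitrarily close to $(4+\sqrt{13})/3$. By (1), the envelope estimator recovers the signs of all coefficients larger than $\frac53C\lambda^*_\delta$ in absolute value, with probability at least $1-\delta$.

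Theorem 6 and the two lemmas are proved in Appendix A.

## 3. Lower Bounds

We now show that none of the four constants can be improved.

### 3.1 Optimality of the Schemes

Call a tuning rule *one-sided* if $\hat\lambda\le\lambda$ for every admissible pair $(\beta,\lambda)$. This is the property behind the bound $\hat\lambda\le\lambda^*_\delta$ for $\mathrm{AV}_\infty$.

**Theorem 8 (Unlimited computation).** *No estimator has a factor below $1$, no tuning rule has a factor below $1+2/\sqrt3$, and no one-sided tuning rule has a factor below $3$. In particular, the factor three for $\mathrm{AV}_\infty$ is sharp.*

**Theorem 9 (Polynomial time).** *If a polynomial-time estimator has a factor below $5/3$, or a polynomial-time tuning rule has a factor below $(4+\sqrt{13})/3$, then $\mathrm{NP}=\mathrm{RP}$.*

**Remark 10 (Scope).** The procedures in these theorems see the whole design and are not restricted to computations on the path. The hard instances work for every grid that contains certain prescribed points. Their column norms lie between $\sqrt n$ and $1.06\sqrt n$, and appending orthogonal columns with zero coefficients makes the fraction of nonzero coefficients arbitrarily small. The bounds concern the worst case under Assumption $\ell_\infty(C)$. Smaller factors can be possible for narrower classes of designs or noise.

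Both theorems are proved in Appendix C.

### 3.2 Designs That Emulate Networks

Drawing a curve that is hard to calibrate is easy. The difficulty is to make it a Lasso path while keeping Assumption $\ell_\infty(C)$ for all noise vectors and all $\lambda$. We do this with a general construction.

**Definition 11 (Median network).** A median network has nodes $1,\dots,N$. The first $d$ nodes are *inputs*, with values $U_v(x)=x_v$. Every other node is a *gate*, with value
$$
U_v=\operatorname{med}\big(0,a_{v1}(U),a_{v2}(U)\big),
$$
where $a_{v1},a_{v2}$ are rational affine functions of the values of earlier nodes. The *outputs* are $q$ designated gates with $a_{v1}=a_{v2}$ on which no gate depends. Their values define a map $F:\mathbb R^d\to\mathbb R^q$. The *depth* $D$ is the largest number of gates in a chain, and the *weight* $K\ge1$ bounds the $\ell_1$-norm of the linear part of every $a_{vi}$. A point $x\ge0$ is *stable* if
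$$
\|F((x-\kappa)_+)-F(x)\|_\infty\le t\qquad\text{for all }t>0\text{ and }\kappa\in[t,3t]^d .
$$

These networks compute affine functions and medians, because $a=\operatorname{med}(0,a,a)$ and $\operatorname{med}(a,b,c)=a+\operatorname{med}(0,b-a,c-a)$. On bounded domains they also compute minima and maxima, as medians with a suitable constant.

**Proposition 12 (Emulation).** *For every median network and rational $\eta\in(0,1)$, there are a rational design $X$, an integer $A$, a map $\beta(\cdot):\mathbb R^d\to\mathbb R^p$, and $q$ distinguished coordinates with the following properties. Here $\operatorname{out}(b)$ denotes the distinguished coordinates of $b$, divided by $A^2$.*

*(a) $\operatorname{out}(\beta(x))=F(x)$ and $\nu(X\beta(x)-X\beta(x'))=4\|x-x'\|_\infty$.*

*(b) If $x$ is stable, then $\beta(x)\in\mathcal B(X,C)$ for $C=(1+\eta)A^2/4$.*

*(c) Let $z\ge0$, and let $b$ be a Lasso solution for the response $X\beta(z)$ at $\lambda=4t$. Then*
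$$
\|\operatorname{out}(b)-F((z-2t\mathbf 1)_+)\|_\infty\le\eta t .
$$
*If $t\ge12$, then also $\|b-\beta(x)\|_\infty\ge3A^2$ for every $x$.*

*For fixed $\eta$ and $K$, depth $D=O(\log N)$, and rational $z$, the objects $X$, $X\beta(z)$, and $A$ can be computed in polynomial time.*

It is known that linear programs can evaluate circuits (Dobkin et al., 1979) and continuous piecewise affine functions (Hempel et al., 2013), and Mairal and Yu (2012) used separated scales to build complicated Lasso paths. Proposition 12 draws on these ideas. What it adds is control of every coefficient, for every tuning parameter and every noise vector that the assumption allows. The proof is in Appendix B.

## 4. Conclusions

We have determined the exact price of calibrating the Lasso in sup-norm under unknown noise. The factor three is the price of never exceeding the oracle parameter. Without that restriction, one Lasso path suffices to match the factor of any polynomial-time procedure, unless $\mathrm{NP}=\mathrm{RP}$.

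The proofs for the two tuning rules apply unchanged to any norm penalty, with $\nu$ defined by the dual norm, and to any seminorm loss. The two estimators that leave the path use the product structure of the sup-norm.

Our hard designs have linearly dependent columns, and we verify Assumption $\ell_\infty(C)$ only at particular regression vectors. We do not know the optimal factors for designs of full column rank, or when the assumption holds for all vectors of a given sparsity. Theorem 6 provides upper bounds in both cases.

## Appendix A. Proofs for Section 2

### A.1 Proof of Lemma 2

Let $R=Y-X\widehat\beta_\lambda$. The optimality condition is $2X^\top R/n\in\lambda\,\partial\|\widehat\beta_\lambda\|_1$, so $\nu(R)\le2\lambda$. For $c\in(0,1]$, the same condition shows that $\widehat\beta_\lambda$ is a Lasso solution for the response $Y'=Y-(1-c)R$ and the parameter $c\lambda$. With $c=(\mu+2\lambda)/(3\lambda)$, we have
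$$
\nu(Y'-X\beta)\le\mu+2(1-c)\lambda=c\lambda .
$$
The definition of $\mathcal B(X,C)$ gives $\|\widehat\beta_\lambda-\beta\|_\infty\le Cc\lambda$. ∎

### A.2 Proof of Lemma 3

We use the two-point argument of optimal recovery (see Donoho, 1994). The response $X(\beta+\beta')/2$ differs from each of $X\beta$ and $X\beta'$ by a vector of level at most $(\lambda+\lambda')/2$. A Lasso solution for this response at the parameter $(\lambda+\lambda')/2$ is therefore within $C(\lambda+\lambda')/2$ of both vectors. ∎

### A.3 Proof of Theorem 6

Fix an admissible pair $(\beta,\lambda_*)$.

**Exhaustive estimator:** By definition, $\widetilde\beta_j\ge\beta_j-C\lambda_*$. By Lemma 3, every admissible pair $(\beta',\lambda')$ satisfies $\beta_j'-C\lambda'\le\beta_j+C\lambda_*$, so $\widetilde\beta_j\le\beta_j+C\lambda_*$.

**Exhaustive rule:** Put $u=1+\sqrt3$, and note that $\hat\mu\le\lambda_*$. If $u\hat\mu\ge\lambda_*$, Lemma 2 bounds the error by $C\lambda_*(1+2u)/3$. Otherwise, take an admissible pair $(\beta',\hat\mu)$. Lemmas 2 and 3 give
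$$
\|\widehat\beta_{u\hat\mu}-\beta\|_\infty\le C\,\frac{1+2u}{3}\hat\mu+C(\hat\mu+\lambda_*)\le\Big(\frac53+\frac4{3u}\Big)C\lambda_* .
$$
Both factors equal $1+2/\sqrt3$.

**Envelope estimator:** For $\mu=\lambda_*$ and every $\lambda\ge\lambda_*$, Lemma 2 yields
$$
\widehat\beta_{\lambda,j}+\frac{2C}3(\lambda-2\lambda_*)\ge\beta_j-\frac53C\lambda_* .
$$
For arbitrary $\mu\in\Lambda$ and $\lambda=\max\{\mu,\lambda_*\}$, it yields
$$
\widehat\beta_{\lambda,j}+\frac{2C}3(\lambda-2\mu)\le\beta_j+\frac C3\big(\lambda_*+4(\lambda-\mu)\big)\le\beta_j+\frac53C\lambda_* .
$$
Hence $|\beta_j^--\beta_j|\le\frac53C\lambda_*$. By symmetry the same holds for $\beta_j^+$, and $\widetilde\beta_j$ lies between these two numbers.

**Inflated validation:** If $\mu\ge\lambda_*$, Lemma 2 bounds the left side of (2) by $C(\mu+2u\mu)/3+C(\mu+2\lambda)/3$, which is the right side. Hence $\hat\mu\le\lambda_*$. If $u\hat\mu\ge\lambda_*$, Lemma 2 bounds the error by $C\lambda_*(1+2u)/3$. Otherwise, since $\hat\mu$ passes,
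$$
\|\widehat\beta_{u\hat\mu}-\beta\|_\infty\le\frac{2C}3\big((1+u)\hat\mu+\lambda_*\big)+\|\widehat\beta_{\lambda_*}-\beta\|_\infty\le\Big(\frac73+\frac2{3u}\Big)C\lambda_* .
$$
The two factors agree when $u^2=3u+1$. ∎

## Appendix B. Proof of Proposition 12

We construct a matrix $Z$, append zero rows until their total number $n$ is a perfect square, and set $X=\sqrt nZ$. Then $\nu(\sqrt n\,e)=4\|Z^\top e\|_\infty$. A vector $b$ solves the Lasso for the response $\sqrt n\,y$ at $\lambda=4t$ if and only if
$$
Z^\top R\in2t\,\partial\|b\|_1,\qquad R=y-Zb.\tag{3}
$$

The idea is to represent each gate by three columns in two rows, on which $\ell_1$-minimization computes a median. Each node is copied many times, so that later gates exert little force on any one copy.

**Construction:** Put $G=5(D+1)K^D$ and $A=\lceil3KG/\eta\rceil\ge30$. The *scale* $s_v$ of a node is $1$ for inputs, $A^2$ for outputs, and $A$ for other gates.

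Node $v$ has $m_v$ copies, indexed by $c$. Each copy has a main coordinate $b_{vc}$, and each copy of a gate also has two slack coordinates $b_{vc1},b_{vc2}$. Let
$$
\bar U_v(b)=\frac1{m_vs_v}\sum_c b_{vc},\qquad\alpha_1=\frac35,\qquad\alpha_2=\frac45,
$$
and let $l_{vi}(U)=\sum_wl_{viw}U_w$ be the linear part of $a_{vi}$. Each copy of an input has one row, and each copy of a gate has two:
$$
(Zb)_{vc}=b_{vc},\qquad (Zb)_{vci}=b_{vci}+\alpha_i\big(b_{vc}-s_v\,l_{vi}(\bar U(b))\big),\quad i=1,2 .
$$
We also add a separate *guard block*, with two coordinates $b_+,b_-$ and the two rows $b_+-b_-$ and $2(b_++b_-)/A$.

The column of a main coordinate $b_{wc}$ consists of a unit vector in its own rows and a *coupling part* in the rows of later gates. The coupling part has $\ell_1$-norm
$$
\gamma_w=\frac1{m_ws_w}\sum_vm_vs_v\big(\alpha_1|l_{v1w}|+\alpha_2|l_{v2w}|\big).
$$
Working backward through the network, let $m_w$ be the least positive integer for which $\gamma_w\le1/3$ if $w$ is a gate, and $\gamma_w\le1/A$ if $w$ is an input. Each output has one copy, and its main coordinate is distinguished. All columns of $Z$ have norms in $[1,\sqrt{10}/3]\subset[1,1.06]$.

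**Size:** Let $W_k$ be the sum of $m_vs_v$ over the gates of depth at least $k$. The choice of the $m_w$ gives
$$
W_k\le NA^2+\big(1+\tfrac{21}5K\big)W_{k+1}\le NA^2+6KW_{k+1},
$$
so $W_1\le NA^2(6K)^D$. The inputs have at most $N+2KAW_1$ copies in total. These numbers are polynomial in $N$ when $\eta$ and $K$ are fixed and $D=O(\log N)$, and all entries are explicit rationals.

**Part (a):** Define $\beta(x)$ by
$$
\beta_{vc}=s_vU_v(x),\qquad\beta_{vci}=\alpha_is_v\big(a_{vi}(U(x))-U_v(x)\big),\qquad\beta_+=\beta_-=3A^2 .
$$
Then $\operatorname{out}(\beta(x))=F(x)$. The vector $Z\beta(x)$ equals $x_v$ on the rows of input $v$ and $\alpha_is_va_{vi}(0)$ on the gate rows. Only the input rows depend on $x$, and they are distinct coordinate vectors. This proves (a).

For the remaining parts, let $x\ge0$ and $y=Z\beta(x)+e$ with $\|Z^\top e\|_\infty\le r\le t$, and let $b$ satisfy (3). The slack columns are coordinate vectors, so $|e_{vci}|\le t$ and $|R_{vci}|\le2t$ on all gate rows. Consequently, the coupling part of the column of $b_{wc}$ has inner product at most $\gamma_wt$ with $e$ and at most $2\gamma_wt$ with $R$, in absolute value.

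**Inputs:** For an input $v$, we obtain $|e_{vc}|\le r+t/A$. By (3), $b_{vc}$ is the soft-thresholding of $x_v+e_{vc}+f$ at $2t$, where $|f|\le2t/A$. Thus $b_{vc}$ is within $3t/A$ of $(x_v-\kappa_{vc})_+$ for some $\kappa_{vc}\in[2t-r,2t+r]$. In particular, $|b_{vc}-x_v|\le6t$. Averaging over $c$ and using the intermediate value theorem, we find $\kappa\in[2t-r,2t+r]^d$ such that $\hat x=(x-\kappa)_+$ satisfies
$$
|\bar U_v(b)-\hat x_v|\le3t/A\qquad\text{for all inputs }v .
$$

**Gates:** For a copy of a gate, the definition of $R$ reads
$$
b_{vci}=\alpha_i(\pi_i-b_{vc}),\qquad\pi_i=s_va_{vi}(\bar U(b))+\frac{e_{vci}-R_{vci}}{\alpha_i}.\tag{4}
$$
The last fraction is at most $5t$ in absolute value. By (3) for the slack coordinates, $\zeta_i=-R_{vci}/(2t)$ is a subgradient of $|\cdot|$ at $b_{vc}-\pi_i$. By (3) for the main coordinate, there is a subgradient $\zeta_0$ of $|\cdot|$ at $b_{vc}$ with
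$$
\big|\zeta_0+\tfrac35\zeta_1+\tfrac45\zeta_2\big|\le\gamma_v\le\tfrac13 .
$$
If $b_{vc}$ were strictly larger than two of $0,\pi_1,\pi_2$, this sum would be at least $\frac35+\frac45-1=\frac25$. Likewise, $b_{vc}$ cannot be strictly smaller than two of them. Therefore $b_{vc}=\operatorname{med}(0,\pi_1,\pi_2)$, and
$$
\big|b_{vc}/s_v-\operatorname{med}\big(0,a_{v1}(\bar U(b)),a_{v2}(\bar U(b))\big)\big|\le5t/A .
$$
Each step in depth multiplies the previous error by at most $K$ and adds at most $5t/A$. By induction, all copies of all gates satisfy
$$
|b_{vc}/s_v-U_v(\hat x)|\le Gt/A\le\eta t .\tag{5}
$$

**Part (b):** Take $r=t$. By (5) and stability, the distinguished coordinates of $b-\beta(x)$ are at most $(1+\eta)A^2t=C\lambda$ in absolute value. We show that all other coordinates are at most $A^2t$. For the inputs, we have already obtained the bound $6t$.

Since $\|\hat x-x\|_\infty\le3t$, we have $|U_v(\hat x)-U_v(x)|\le3K^Dt$. All averages $\bar U_v(b)$ and all gate values $b_{vc}/s_v$ are therefore within $Gt$ of $U_v(x)$. For a gate that is not an output, (4) bounds the errors of its three coordinates by
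$$
A(K+1)Gt+3t\le3KGAt\le A^2t.
$$
For an output, the slack coordinates of $\beta(x)$ vanish, and those of $b$ are at most $|\pi_1-\pi_2|\le10t$ in absolute value.

Finally, the Gram matrix of the guard block has eigenvalues $2$ and $8/A^2$. By (3), it maps the error in that block to a vector of sup-norm at most $3t$. That error is thus at most $3\sqrt2A^2t/8\le A^2t$.

**Part (c):** Take $x=z$, $e=0$, and $r=0$. Then $\kappa=2t\mathbf 1$, and (5) is the first claim. On the guard block, $Z^\top y=(24,24)$. For $t\ge12$, the unique solution on this block is zero, which proves the second claim. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 Common Setup

Put $z=34\cdot\mathbf 1$. Our networks satisfy $F(x)=\Phi(z-x)$ on $[0,38]^d$, where $\Phi$ is built from affine functions, minima, maxima, and medians, and takes values in $[0,10]^q$. For $r\in(0,4]$ and $\sigma\in\{\pm1\}^d$, call $(r,\sigma,\ell)$ a *hypothesis* if
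$$
\|\Phi(\kappa-r\sigma)-\ell\|_\infty\le t\qquad\text{for all }t\ge0\text{ and }\kappa\in[t,3t]^d .\tag{6}
$$
In that case, $x=z+r\sigma$ has $F(x)=\ell$ and is stable. Indeed, $x-\kappa\ge0$ when $t\le10$, and the range of $\Phi$ settles the case $t>10$.

Run a procedure with factor $\rho$ on the design and constant of Proposition 12, the response $Y=X\beta(z)$, and a grid that contains $4r$. The pair $(\beta(x),4r)$ is admissible, so
$$
\|\operatorname{out}(\widetilde\beta)-\ell\|_\infty\le A^{-2}\|\widetilde\beta-\beta(x)\|_\infty\le(1+\eta)\rho r .\tag{7}
$$
If the procedure is a tuning rule that returns $\hat\lambda=4t$, part (c) gives
$$
\|\Phi(2t\mathbf 1)-\ell\|_\infty\le(1+\eta)\rho r+12\eta\quad\text{if }t<12,\qquad\quad3\le(1+\eta)\rho r\quad\text{if }t\ge12 .\tag{8}
$$

For tuning rules, we use the levels $r_k=1+kh$ for $k=0,\dots,J$, where $J\ge9$ and $h=3/J$. Put
$$
\rho'=(1+2h)\big((1+\eta)\rho+12\eta\big),
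$$
which tends to $\rho$ as $h,\eta\to0$. Write $\bar t=\max\{t,1\}$. For $t\le10/3$, let $k(t)$ be the least index with $r_{k(t)}\ge\bar t+h$. Then $r_{k(t)}\le(1+2h)\bar t$. For a hypothesis of level $r_{k(t)}$ and numbers $a,c\ge0$, (8) therefore shows that
$$
\|\Phi(2t\mathbf 1)-\ell\|_\infty\ge a\,r_{k(t)}+c\quad\Longrightarrow\quad\rho'\ge a+c/\bar t .\tag{9}
$$

### C.2 Proof of Theorem 8

Index the inputs and outputs by $0,\dots,J$. Let $\sigma^i$ equal $1$ in coordinate $i$ and $-1$ elsewhere. Put $\ell^i_i=0$ and $\ell^i_k=r_i+r_k$ for $k\ne i$. With $H_i(w)$ and $L_i(w)$ denoting the largest and smallest entries of $w+r_i\sigma^i$, define
$$
T_i=\tfrac13H_i+J(H_i-3L_i)_+,\qquad\Phi_k=\min\Big\{10,\ \min_i\,(\ell_k^i+T_i)\Big\}.
$$
Note that
$$
T_i\ge\tfrac13H_i+\tfrac16(H_i-3L_i)=\tfrac12(H_i-L_i)\ge0 .
$$

**Each $(r_j,\sigma^j,\ell^j)$ is a hypothesis:** Let $w=\kappa-r_j\sigma^j$ with $\kappa\in[t,3t]^d$. Then $0\le T_j(w)\le t$, so $\Phi_k(w)\le\ell_k^j+t$.

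For $i\ne j$, entries $i$ and $j$ of $w+r_i\sigma^i$ are $\kappa_i+r_i+r_j$ and $\kappa_j-r_i-r_j$. Hence $T_i(w)\ge r_i+r_j-t$. Since $\ell^j_k\le\ell^i_k+r_i+r_j$ and $\ell_k^j\le10$, we get $\Phi_k(w)\ge\ell^j_k-t$. This is (6).

**Estimators:** Since $|\ell^0_0-\ell^1_0|=r_0+r_1$, applying (7) to hypotheses $0$ and $1$ gives $(1+\eta)\rho\ge1$. Let $\eta\to0$.

**Tuning rules:** Along the path,
$$
T_i(2t\mathbf 1)=\frac{r_i+2t}3+4J(r_i-t)_+\ge\frac{1+2\bar t}{3}.
$$
Let $u=1+\sqrt3$, and let the rule return $4t$. If $t\ge u$, then (8) for hypothesis $0$ and output $0$ gives $\rho'\ge(1+2u)/3=1+2/\sqrt3$.

If $t<u$, put $k=k(t)$. Then $T_k(2t\mathbf 1)\ge4Jh=12$, and therefore
$$
\Phi_k(2t\mathbf 1)-\ell_k^k\ge r_k+1+\frac{1+2\bar t}3 .
$$
By (9),
$$
\rho'\ge\frac53+\frac4{3\bar t}\ge\frac53+\frac4{3u}=1+\frac2{\sqrt3}.
$$
A one-sided rule has $t\le r_0=1$, so the first of these inequalities gives $\rho'\ge3$. Letting $h,\eta\to0$ completes the proof. ∎

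### C.3 Hiding a Hypothesis

The exhaustive schemes gain from finding admissible vectors. We now encode such a vector as the solution of a satisfiability problem, while keeping the path arbitrary subject to Lemma 2.

A *template* consists of rational levels $r_0,\dots,r_J\in(0,4]$, rational targets $\ell^0,\dots,\ell^J\in[0,10]^q$, and a continuous curve $g:\mathbb R\to[0,10]^q$ with finitely many rational linear pieces, such that
$$
\|g(\theta)-\ell^k\|_\infty\le\frac{r_k+2\theta}{3}\qquad\text{for all }k\text{ and }\theta\ge r_k .\tag{10}
$$
Let $\varphi_0,\dots,\varphi_J$ be formulas in conjunctive normal form (CNF) in $M$ variables, each with at least one clause and no empty clause. A *witness* is a pair $(k,\sigma)$ such that $\sigma\in\{\pm1\}^M$ satisfies $\varphi_k$.

**Lemma 13 (Hidden hypothesis).** *Fix a template. From the formulas, one can construct in polynomial time a network of bounded weight and logarithmic depth, with $2M$ inputs, whose map $\Phi$ has two properties. First, $\Phi(2t\mathbf 1)=g(t)$ for all $t$. Second, if $(k,\sigma)$ is the only witness, then $(r_k,(\sigma,-\sigma),\ell^k)$ is a hypothesis.*

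*Proof.* For $w=(w^+,w^-)\in\mathbb R^{2M}$, put
$$
\Delta_j=\frac{w_j^--w_j^+}2,\qquad\theta=\frac12\min_j\max\{w_j^+,w_j^-\}.
$$
Give variable $j$ the value $\Delta_j$ and its negation the value $-\Delta_j$. Let $S_i$ be the positive part of the minimum, over the clauses of $\varphi_i$, of the largest value of a literal in the clause. Let $L-1$ be a rational Lipschitz constant of $g$, and set
$$
\Phi(w)=\operatorname{med}\Big(0,\ 10,\ g(\theta)+\sum_{i=0}^J\operatorname{med}\big(\ell^i-g(\theta),\,LS_i,\,-LS_i\big)\Big).
$$
The curve $g$ is an affine combination of finitely many functions $\operatorname{med}(a,\theta,b)$, and the long minima and maxima can be computed by binary trees. This gives the claims on size, weight, and depth. At $w=2t\mathbf 1$, all $S_i$ vanish and $\theta=t$, which proves the first property.

Now let $(k,\sigma)$ be the only witness. Put $r=r_k$ and $w=\kappa-r(\sigma,-\sigma)$ with $\kappa\in[t,3t]^{2M}$. If $S_i>0$, then every assignment that agrees with $\operatorname{sign}\Delta$ on $\{j:|\Delta_j|\ge S_i\}$ satisfies $\varphi_i$. Hence $S_i=0$ for $i\ne k$. We claim that
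$$
S:=S_k=\big(\min_j\sigma_j\Delta_j\big)_+ .\tag{11}
$$
The inequality $\ge$ holds because $\sigma$ satisfies $\varphi_k$. If $S>0$ and $\sigma_j\Delta_j<S$ for some $j$, the preceding observation would give a satisfying assignment with entry $-\sigma_j$ at $j$. This contradicts uniqueness and proves (11).

One of $w_j^+,w_j^-$ lies in $[t+r,3t+r]$, and the other lies in $[t-r,3t-r]$. The first minus the second equals $2\sigma_j\Delta_j$. Thus $S\ge r-t$ and $2\theta\ge t+r$. An index attaining the minimum in (11) shows that $2\theta\le3t-r+2S$.

Consequently, $\theta'=\theta+S/2$ satisfies $\theta'\ge r$ and $(r+2\theta')/3\le t+S$. By (10),
$$
\|g(\theta)-\ell^k\|_\infty\le t+S+(L-1)S/2\le t+LS .
$$
The sum in the definition of $\Phi$ moves each coordinate of $g(\theta)$ toward $\ell^k$ by $LS$, or all the way if it is closer than that. The remaining distance is at most $t$, which is (6). ∎

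### C.4 Proof of Theorem 9

An *eliminator* is a polynomial-time algorithm that, for some fixed $J\ge1$, maps formulas $\varphi_0,\dots,\varphi_J$ to an index. Whenever there is exactly one witness, the returned index must differ from the index of that witness.

**An eliminator implies $\mathrm{NP}=\mathrm{RP}$:** Valiant and Vazirani (1986) proved that $\mathrm{NP}=\mathrm{RP}$ if some polynomial-time algorithm accepts every CNF formula with exactly one satisfying assignment and rejects every unsatisfiable one. We obtain such an algorithm by the pruning technique used for membership comparable sets (Beigel et al., 1995; Ogihara, 1995).

Given $\varphi$, maintain a list of assignment prefixes of equal length, starting with the empty prefix. In each round, extend all prefixes by one bit in both ways. While the list has more than $J$ members, choose $J+1$ of them, let $\varphi_i$ be $\varphi$ with the $i$th chosen prefix imposed by unit clauses, and delete the prefix named by the eliminator.

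If $\varphi$ has a unique satisfying assignment, its prefix is never deleted. After $M$ rounds, accept if one of the remaining assignments satisfies $\varphi$. This uses at most $JM$ calls and never accepts an unsatisfiable formula.

It remains to build an eliminator from each of the procedures in the theorem. In both cases, we apply Lemma 13 and Proposition 12, and run the procedure on the resulting instance with the grid $\{4r_0,\dots,4r_J\}$. The template and $\eta$ depend only on $\rho$, so this takes polynomial time.

**Estimators:** Let $\rho<5/3$, and choose rational $h,\eta\in(0,1)$ with $(1+\eta)(1+h)\rho<5/3$. Use the template with $J=q=1$ given by
$$
r_0=h,\quad\ell^0=0,\qquad r_1=1,\quad\ell^1=\tfrac53,\qquad g(\theta)=\tfrac23\operatorname{med}(0,\theta,1).
$$
Condition (10) holds because $g(\theta)\le2\theta/3$ for $\theta\ge0$ and $|g(\theta)-\ell^1|=1$ for $\theta\ge1$. The two intervals with centers $\ell^k$ and radii $(1+\eta)\rho r_k$ are disjoint. Return an index whose interval does not contain $\operatorname{out}(\widetilde\beta)$. By (7), it is not the index of a unique witness.

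**Tuning rules:** Let $\rho<(4+\sqrt{13})/3$. Use the levels of Section C.1, with $h$ and $\eta$ so small that $\rho'<(4+\sqrt{13})/3$. Index the outputs by $0,\dots,J$. For output $0$, put
$$
\ell_0^i=0\ \text{ for all }i,\qquad g_0(\theta)=\frac{1+2\operatorname{med}(1,\theta,4)}3 .
$$
For output $k\ge1$, put $c_k=(1+5r_k)/3$, $\ell^k_k=0$, and $\ell^i_k=c_k$ for $i\ne k$. Define
$$
g_k(\theta)=c_k+\frac{1+2\max\{\theta,1\}}3\quad\text{for }\theta\le r_{k-1},\qquad g_k(\theta)=r_k\quad\text{for }\theta\ge r_k,
$$
and interpolate linearly in between. All values lie in $[0,10]$.

Condition (10) is immediate for output $0$. For $k\ge1$ and $\theta\ge1$, we have $|g_k(\theta)-c_k|\le(1+2\theta)/3$. This is direct outside $(r_{k-1},r_k)$ and follows by linearity inside, and it gives (10) for all targets $i\ne k$. For the target $k$, use $r_k\le(r_k+2\theta)/3$ when $\theta\ge r_k$.

Let $u=(3+\sqrt{13})/2<10/3$, and let the rule return $4t$. If $t\ge u$, return the index $0$. Were this the index of a unique witness, (8) for output $0$ would give
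$$
\rho'\ge\frac{1+2u}3=\frac{4+\sqrt{13}}3 .
$$
If $t<u$, return $k=k(t)$. Since $t\le r_{k-1}$,
$$
g_k(t)-\ell^k_k=\frac53r_k+\frac{2+2\bar t}3 .
$$
Were $k$ the index of a unique witness, (9) would give
$$
\rho'\ge\frac73+\frac2{3\bar t}\ge\frac73+\frac2{3u}=\frac{4+\sqrt{13}}3 .
$$
Both conclusions contradict the choice of $h$ and $\eta$. We have therefore constructed an eliminator. ∎

## References

R. Beigel, M. Kummer, and F. Stephan. Approximable sets. *Inform. and Comput.*, 120:304–314, 1995.

A. Belloni, V. Chernozhukov, and L. Wang. Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika*, 98:791–806, 2011.

O. Bousquet, D. Kane, and S. Moran. The optimal approximation factor in density estimation. In *COLT*, 2019. arXiv:1902.05876.

Z. Chen, J. Li, K. Tian, and Y. Zhu. Separating oblivious and adaptive models of variable selection. arXiv:2602.16568, 2026.

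M. Chichignoud, J. Lederer, and M. Wainwright. A practical scheme and fast algorithm to tune the Lasso with optimality guarantees. *J. Mach. Learn. Res.*, 17, 2016. arXiv:1410.0247.

D. Dobkin, R. Lipton, and S. Reiss. Linear programming is log-space hard for P. *Inform. Process. Lett.*, 8:96–97, 1979.

D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 22:238–270, 1994.

A. Goldenshluger and A. Nemirovski. On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.*, 6:135–170, 1997.

A. Hempel, P. Goulart, and J. Lygeros. Every continuous piecewise affine function can be obtained by solving a parametric linear program. In *European Control Conference*, 2013.

M. Kozlov, S. Tarasov, and L. Khachiyan. Polynomial solvability of convex quadratic programming. *Soviet Math. Dokl.*, 20:1108–1111, 1979.

M. Laszkiewicz, A. Fischer, and J. Lederer. Thresholded adaptive validation: tuning the graphical Lasso for graph recovery. In *AISTATS*, 2021.

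J. Lederer and M. Vogt. Estimating the Lasso's effective noise. *J. Mach. Learn. Res.*, 22, 2021.

O. Lepski. A problem of adaptive estimation in Gaussian white noise. *Teor. Veroyatnost. i Primenen.*, 35:459–470, 1990.

W. Li and J. Lederer. Tuning parameter calibration for $\ell_1$-regularized logistic regression. *J. Statist. Plann. Inference*, 202:80–98, 2019.

J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. In *ICML*, 2012.

E. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.*, 40:837–842, 1934.

M. Ogihara. Polynomial-time membership comparable sets. *SIAM J. Comput.*, 24:1068–1081, 1995.

D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887, 2026.

R. Tibshirani. Regression shrinkage and selection via the lasso. *J. Roy. Statist. Soc. Ser. B*, 58:267–288, 1996.

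L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*, 47:85–93, 1986.

Y. Zhang, M. Wainwright, and M. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In *COLT*, 2014.
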